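# A Sharp Memory Threshold for Factor-Adjusted Location Tests in High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much common serial dependence can be removed from a high-dimensional mean test at no cost in power. The data consist of a mean, white noise, and latent dynamic factors with unrestricted loadings. For stationary Gaussian factors with nonnegative autocorrelations, the power of an oracle who sees the factor-free data is attainable if and only if an explicit persistence index tends to zero. The condition is $d\le1/4$ for fractional factors and $n(1-\rho_n)\to\infty$ for autoregressive factors, and it does not involve the dimension. Beyond the threshold, the oracle detection rate remains attainable under long memory and unit roots. Our test is a quadratic statistic built on the resolvent of a split-sample lagged autocovariance matrix. It estimates neither the loadings nor the number of factors, needs no relation between $p$ and $n$, and requires barely more than two moments of the errors.

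**Highlights**

- A necessary and sufficient condition is given for oracle power under latent dynamic factors of unknown strength.
- The independent-data detection rate is attained with mixtures of short-memory, long-memory and unit-root factors.
- A finite-sample oracle approximation holds under second moments only.

## 1. Introduction

Testing whether a large panel has mean zero is a basic problem in finance, macroeconomics and genomics. For $n$ independent observations with mean $\mu\in\mathbb R^p$ and covariance $\Sigma$, the quadratic tests of Bai and Saranadasa (1996) and Chen and Qin (2010) have limiting power
$$\Phi(\Delta_n-z_{1-\alpha}),\qquad \Delta_n=\frac{n\|\mu\|^2}{\sqrt2\,\|\Sigma\|_F}.\tag{1}$$
For spherical Gaussian data no test improves on (1) uniformly over directions (Ingster and Suslina, 2003). We call (1) the oracle power.

Tests for dependent observations include those of Ayyala et al. (2017), Wang and Shao (2020) and Zhang et al. (2025). They correct for short-range dependence but do not remove common components. When the dependence comes from a few latent series, one may hope to remove these series and recover (1).

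Wang, Huang and Feng (2026) carry out this program in the dynamic factor model of Lam and Yao (2012). They estimate the loading space from lagged autocovariances and test the projected data. Their theory assumes geometrically mixing sub-Gaussian factors of a common strength, sub-Gaussian errors, and a consistently selected number of factors. It also needs $p=o(n^2)$, and a smaller dimension when the factors are sufficiently weak. Liu et al. (2026) treat pricing restrictions under similar conditions. Factor estimation under long memory is studied by Wen and Hurvich (2026) and Ammon et al. (2026).

For independent data with spiked covariance, Wang and Xu (2018) identified the role of $p/n^2$ in projection tests. Building on the noise reduction of Aoshima and Yata (2018), P. Wang (2026) removes this barrier and attains oracle power at every spike size. Serial dependence creates a different obstacle. A factor may be too weak to detect and yet persistent enough to move the sample mean. To our knowledge, it was not known when this can happen.

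This paper answers that question. Consider one factor with loading vector $b$, temporal correlation matrix $\Gamma\in\mathbb R^{n\times n}$, and $\vartheta=\operatorname{Var}(\sqrt n\bar f)$, in spherical noise. It adds about $\|b\|^2\vartheta$ to $n\|\bar Y\|^2$, whose null standard deviation is $\sqrt{2p}$. It is invisible when $\|b\|^2\|\Gamma\|_F$ is much smaller than $\sqrt p$. This suggests that the ratio $\vartheta/\|\Gamma\|_F$ decides whether factor adjustment is free.

We make three contributions. First, we prove that this ratio gives the exact boundary for positively correlated Gaussian factors. The impossibility statement covers all tests, including those that know the law of the factors and of the errors. Second, we construct a test that attains (1) uniformly over all loading matrices, whatever the relation between $p$ and $n$. It allows non-Gaussian factors, heavy-tailed errors, and any mixture of strong, weak and absent factors. Third, we show that the same statistic retains the optimal detection rate beyond the boundary, including for unit-root factors. The positive results rest on one finite-sample inequality that uses only second moments.

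Several ingredients have precedents. Weighted lagged autocovariances are used for factor estimation by Lam and Yao (2012) and Lyu and Yuan (2025). Ridge-type mean tests appear in Li et al. (2020). Chen et al. (2021) and Bao et al. (2025) use asymmetry to remove spectral bias. The second-moment analysis of a characteristic polynomial through its minors follows Bordenave et al. (2022). Our lower bound combines the mixture method of Ingster and Suslina (2003) with the undetectability of weak spikes (Onatski et al., 2013). Zhu (2019) proves a related impossibility of adaptation for entrywise inference in factor models.

Section 2 gives the model, Section 3 the test, and Section 4 the results. Section 5 concludes. The proofs are in the Appendix.

## 2. Model

We observe
$$Y_t=\mu+Bf_t+\varepsilon_t,\qquad \varepsilon_t=\Sigma^{1/2}\xi_t,\qquad t=1,\dots,n,\tag{2}$$
and test $H_0:\mu=0$. The vectors $\xi_t\in\mathbb R^p$ are i.i.d. and centered, with identity covariance. Their coordinates need not be independent. The factors $f_t\in\mathbb R^r$, $r\ge1$, are independent of the errors. The matrix $B\in\mathbb R^{p\times r}$ is arbitrary: it may have any rank and any singular values, and it may be zero. As in Wang, Huang and Feng (2026), the mean is identified by
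$$B^\top\mu=0,\tag{3}$$
which is no restriction under $H_0$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and
$$\tau=\|\Sigma\|_F,\qquad \kappa=\|\Sigma\|/\tau,\qquad z=z_{1-\alpha}=\Phi^{-1}(1-\alpha).$$
Limits are taken as $n\to\infty$. The quantities $p,\mu,B$ and the law of the errors may depend on $n$. A sequence of tests $\phi_n$ is **oracle efficient** if
$$\sup_{B,\mu:\ B^\top\mu=0}\big|\mathbb E_{\mu,B}\,\phi_n-\Phi(\Delta_n-z)\big|\to0 .$$
This requires level $\alpha$ and power (1), uniformly in the loadings.

## 3. Methodology

The test uses an upper bound $\bar r\ge r$, a pilot fraction $\pi\in(0,1/3)$ and a lag window $\omega$. Assign each time point independently to one of the groups $S_0,S_1,S_2,S_3$, with probabilities $1-3\pi,\pi,\pi,\pi$. Let $m=|S_0|$.

The group $S_3$ estimates $\tau$. Divide it into two sets of size $\ell=\lfloor|S_3|/2\rfloor$. Let $\sigma_1\ge\dots\ge\sigma_\ell$ be the singular values of the matrix $(Y_s^\top Y_t)$, where $s$ runs over the first set and $t$ over the second. Put
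$$\hat\tau^2=\ell^{-2}\sum_{j>2\bar r+2}\sigma_j^2 .$$

The groups $S_1$ and $S_2$, with sample means $\bar Y_{(1)}$ and $\bar Y_{(2)}$, give
$$\hat C=\frac1{\pi\sqrt n}\sum_{s\in S_1}\sum_{t\in S_2}\omega(|s-t|)(Y_s-\bar Y_{(1)})(Y_t-\bar Y_{(2)})^\top,\qquad R=(I+\lambda\hat C)^{-1},\qquad \lambda=\frac{\pi^3}{\hat\tau}.$$
The test statistic is
$$T=\frac{U}{\sqrt2\,\hat\tau},\qquad U=\frac1m\sum_{s\ne t\in S_0}Y_s^\top RY_t ,$$
with $T=0$ if any of these quantities is undefined. By the Woodbury identity, $T$ can be computed from the $n\times n$ Gram matrix.

The matrix $\hat C$ is deliberately not symmetrized. Each observation enters on only one side, so $\det(I+\lambda\hat C)$ is an affine function of each error vector. For fixed $\lambda$ it is therefore exactly unbiased for its noise-free value, and its variance depends on the errors only through $\Sigma$.

Let $\Omega$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\omega(|s-t|)$. The subscript $12$ denotes the block with rows in $S_1$ and columns in $S_2$. With $\Pi_j$ the centering matrix on $S_j$, set
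$$w=\frac{\Pi_1\Omega_{12}\Pi_2}{\pi\sqrt n}.$$
Then $\hat C=\sum_{s\in S_1,t\in S_2}w_{st}Y_sY_t^\top$, which does not depend on $\mu$. For general factors we use the randomized window
$$\omega(h)=a_0\,\frac{1-h/n}{\sqrt n}+\sum_{k=1}^{k_0}a_k\mathbf 1\{h=k\},\tag{4}$$
where $k_0$ is fixed and $a_0,\dots,a_{k_0}$ are independent uniform variables on $[-1,1]$, independent of everything else.

## 4. Theoretical results

**Assumption 4.1 (Errors).** $\kappa\to0$, and the variables $(\varepsilon_1^\top\varepsilon_2)^2/\tau^2$ are uniformly integrable in $n$.

*Comment.* The first condition is the usual one for a normal limit, and it forces $p\to\infty$. By Minkowski's inequality, the second holds if $\mathbb E|x^\top\xi_1|^{2+\nu}\le C$ for some $\nu>0$ and all unit vectors $x$. This includes multivariate $t$ errors with more than two degrees of freedom.

**Assumption 4.2 (Tuning).** $r\le\bar r$ are fixed, $\pi\to0$, $\pi\ge1/\log n$, and $\|\Omega\|_F^2=O(n)$.

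The threshold is proved under the next assumption.

**Assumption 4.3 (Gaussian factors).** The coordinates of $f_t$ are independent, centered, stationary Gaussian sequences with unit variance. Their autocorrelations $\rho_j(h)$ may depend on $n$. They satisfy $\rho_j(h)\ge0$ for all $h$, and $\rho_j(1)\ge c_0>0$.

Let $\Gamma_j=(\rho_j(|s-t|))_{s,t\le n}$ and $\vartheta_j=n^{-1}\mathbf 1^\top\Gamma_j\mathbf 1$. The **persistence index** is
$$\mathcal P_n=\max_{j\le r}\frac{\vartheta_j}{\|\Gamma_j\|_F}\in(0,1].$$
For a nonrandom window with $\beta_j=n^{-1/2}\langle\Omega,\Gamma_j\rangle>0$ for all $j$, put $\mathcal P_n(\omega)=\max_j\vartheta_j/\beta_j$.

The next assumption is an alternative to Assumption 4.3. It needs neither Gaussianity nor a sign condition.

**Assumption 4.4 (General factors).** $f_t=(u_t^\top,v_t^\top)^\top$, where either block may be absent.

(a) $\mathbb E\|u_t\|^{2+\nu}$ is bounded for some $\nu>0$. For $1\le k\le k_0$, $n^{-1}\sum_tu_{t+k}u_t^\top$ converges in probability to a nonrandom matrix $G_k$. No $x\ne0$ satisfies $x^\top G_kx=0$ for all these $k$. Moreover,
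$$\delta_n=n^{-3/2}\max_{k\le n}\mathbb E\Big\|\sum_{t\le k}u_t\Big\|^2\to0 .$$

(b) There are invertible matrices $D_n$ such that $D_n^{-1}\sum_{t\le nx}v_t$ converges weakly, as a process on $[0,1]$, to a continuous process $\mathbb X(x)$. With $\bar{\mathbb X}(x)=\mathbb X(x)-x\mathbb X(1)$, the matrix $\int_0^1\bar{\mathbb X}\bar{\mathbb X}^\top dx$ is almost surely nonsingular. Finally, $\sum_t\|D_n^{-1}v_t\|^2=o_{\mathbb P}(n^{-1/2})$.

*Comment.* The condition on the $G_k$ is the Lam–Yao convention that no linear combination of the factors is white noise. For a fixed stationary ergodic process, that convention implies the condition for some finite $k_0$, by compactness of the sphere. Short memory gives $\delta_n=O(n^{-1/2})$, and memory $d<1/4$ gives $\delta_n=O(n^{2d-1/2})$. Part (b) covers independent Gaussian fractional processes with $1/4<d<1/2$, random walks, and local-to-unity autoregressions. Some nondegeneracy is needed, since a factor that is constant in time cannot be distinguished from a mean.

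**Theorem 4.1 (Sharp threshold for oracle power).** *Let Assumption 4.3 hold.*

*(i) Under Assumptions 4.1 and 4.2, the test $T>z$ is oracle efficient if $\mathcal P_n(\omega)=o(\pi^4)$. If $\mathcal P_n\to0$, this holds with*
$$\omega(h)=\sqrt n\sum_{j\le r}\frac{\rho_j(h)}{\|\Gamma_j\|_F},\qquad \pi=\max\{\mathcal P_n^{1/5},\,1/\log n\}.$$

*(ii) Let $\varepsilon_t\sim N(0,I_p)$, let $p\to\infty$ at any rate, and suppose that $\mathcal P_n\not\to0$. If tests $\phi_n$ satisfy $\limsup_n\sup_B\mathbb E_{0,B}\phi_n\le\alpha$, then for every $\Delta>0$,*
$$\liminf_n\ \inf_{\mu:\ \Delta_n=\Delta}\mathbb E_{\mu,0}\,\phi_n<\Phi(\Delta-z).$$

*Thus, with spherical Gaussian errors and $p\to\infty$, an oracle efficient test exists if and only if $\mathcal P_n\to0$.*

**Corollary 4.1 (Fractional and autoregressive factors).** *Let Assumption 4.3 hold, with spherical Gaussian errors and $p\to\infty$.*

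*(i) If $\rho_j(h)\asymp h^{2d_j-1}$ for $h\ge1$, with $0<d_j<1/2$, an oracle efficient test exists if and only if $\max_jd_j\le1/4$. In that case $\omega(h)=(h\log n)^{-1/2}$ and $\pi=(\log n)^{-1/9}$ give such a test, without knowledge of the $d_j$.*

*(ii) If $\rho_j(h)=\rho_n^h$ with $1/2\le\rho_n<1$, an oracle efficient test exists if and only if $n(1-\rho_n)\to\infty$.*

The value $1/4$ is also the point above which the sample variance of a Gaussian fractional process stops being asymptotically normal (Taqqu, 1975).

**Theorem 4.2 (General factors and unit roots).** *Let Assumptions 4.1, 4.2 and 4.4 hold, and use the window (4).*

*(i) If $v_t$ is absent and $\delta_n=o(\pi^4)$, the test $T>z$ is oracle efficient.*

*(ii) In all cases, the test $T>\pi^{-5}$ has size tending to zero uniformly in $B$. Its power tends to one uniformly over all $(\mu,B)$ satisfying (3) and $\Delta_n\ge2\pi^{-5}$.*

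In part (i), the single choice $\pi=1/\log n$ works for short memory and for every $d<1/4$. In part (ii), $\pi$ may tend to zero arbitrarily slowly, so any prescribed signal level $\Delta_n\to\infty$ can be detected. This rate is optimal: with bounded $\Delta_n$, the two error probabilities cannot both vanish even for independent spherical Gaussian data.

Both theorems use the following bound. Let $F_j$ have rows $f_t^\top$, $t\in S_j$, and let $\bar f_0$ be the factor mean over $S_0$. Define
$$H=F_1^\top wF_2,\qquad A=\sqrt\lambda\,B,\qquad J=(I_p,\ A),\qquad R_0=(I+AHA^\top)^{-1},\qquad \eta=\lambda\tau,$$
$$\chi=\|wF_2\|_F^2+\|w^\top F_1\|_F^2+m\|\bar f_0\|^2+\frac1m\sum_{t\in S_0}\|f_t\|^2,\qquad U_0=\frac1m\sum_{s\ne t\in S_0}\varepsilon_s^\top\varepsilon_t .$$

**Theorem 4.3 (Finite-sample oracle approximation).** *Assume only (2) and (3). Let the groups, the window, the factor path and $\lambda>0$ be nonrandom, with $m\ge2$. Suppose that $R_0$ exists and that $\|w\|_F\le L$ and $\|J^\top R_0J\|\le L$ for some $L\ge1$. Put*
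$$\mathcal E=\frac\chi\eta+\sqrt\eta\,(1+\chi)(1+\Delta_n)+\sqrt r\,\kappa+\sqrt{\kappa\Delta_n}.$$
*For every $x>0$, with probability at least $1-C_L\{x^{-2}+\eta(1+\chi)^2\}$, the matrix $R$ exists and*
$$\big|U-U_0-(m-1)\|\mu\|^2\big|\le x\,\tau\,\mathcal E .$$
*The constant $C_L$ depends only on $L$.*

The loadings enter the bound only through $\|J^\top R_0J\|$. This norm is at most $2$ for every $B$ whenever $H+H^\top\succeq I$ (Lemma A.4).

## 5. Conclusion

The cost of adjusting a quadratic mean test for latent dynamic factors is governed by their persistence. Below an explicit threshold, oracle power is attainable at every dimension and every factor strength. Above it, every valid test loses local power, although the detection rate survives under long memory and unit roots.

The results concern dense alternatives and a statistic that is not standardized coordinatewise. Max-type tests, serially dependent errors, and the exact power envelope beyond the threshold are not treated. The tuning rules were chosen for the proofs and have not been studied numerically.

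## A. Appendix: Intermediate results and proofs

### A.1. A random determinant and the resolvent

**Lemma A.1 (Second moment of a determinant).** *Let $\Xi_1,\Xi_2$ be random matrices whose columns are mutually independent and centered, with identity covariance. Put $\Xi=\operatorname{diag}(\Xi_1,\Xi_2^\top)$. If $K$ is nonrandom and $\|K\|_F<1$, then*
$$\mathbb E\{\det(I+K\Xi)-1\}^2\le\frac{\|K\|_F^2}{1-\|K\|_F^2}.$$

*Proof.* Expansion in principal minors and the Cauchy–Binet formula give
$$\det(I+K\Xi)-1=\sum_{k\ge1}\ \sum_{|\mathcal I|=|\mathcal J|=k}\det K_{\mathcal J\mathcal I}\,\det\Xi_{\mathcal I\mathcal J}.$$
Two minors of $\Xi_1$ with different column sets are orthogonal in $L^2$, because some column enters only one of them and does so linearly. For a common column set of size $k_1$, the permutation expansion shows that their inner product is $k_1!$ if the row sets agree, and zero otherwise. The same holds for $\Xi_2$.

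A minor of $\Xi$ is either identically zero or the product of a minor of $\Xi_1$ and a minor of $\Xi_2$. Hence the minors of $\Xi$ are orthogonal, and one of order $k=k_1+k_2$ has second moment at most $k_1!\,k_2!\le k!$.

The sum of the squared minors of order $k$ of $K$ is the $k$th elementary symmetric function of its squared singular values. It is therefore at most $\|K\|_F^{2k}/k!$. Summing over $k\ge1$ proves the claim. ∎

**Lemma A.2 (Resolvent expansion).** *Under the conditions of Theorem 4.3, suppose that $12L\sqrt\eta(1+\chi)\le1$. There are a random variable $\mathcal D$ and a random matrix $N$, both functions of the errors in $S_1\cup S_2$, such that $R=R_0+N/\mathcal D$ whenever $\mathcal D\neq0$. There is also a nonrandom seminorm $q$ on $\mathbb R^p$ such that, for all nonrandom vectors $x,y$ of the appropriate dimensions,*
$$\mathbb E(\mathcal D-1)^2\le10L^2\eta(1+\chi)^2,\qquad \|y^\top Nx\|_{L^2}\le4\sqrt\eta\,q(x)q(y),\tag{5}$$
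$$q(Jy)^2\le2L^2(1+\chi)\|y\|^2,\qquad \mathbb E\,q(\varepsilon_1)^2\le2L^2(1+\chi)\tau .\tag{6}$$

*Proof.* Let $V=(\Sigma/\tau)^{1/2}$, so that $\|V\|\le1$ and $\|V^2\|_F=1$. Let $\Xi_j$ have columns $\xi_t$, $t\in S_j$. Since the rows and columns of $w$ sum to zero,
$$\lambda\hat C=(AF_1^\top+\sqrt\eta\,V\Xi_1)\,w\,(AF_2^\top+\sqrt\eta\,V\Xi_2)^\top .$$
Define
$$\mathcal A=\begin{pmatrix}wF_2A^\top\\ V\end{pmatrix},\qquad \mathcal B=\begin{pmatrix}V& AF_1^\top w\end{pmatrix},\qquad W=\begin{pmatrix}0&w\\0&0\end{pmatrix},\qquad \zeta=\sqrt\eta\begin{pmatrix}\Xi_1&0\\0&\Xi_2^\top\end{pmatrix}.$$
Then $(W\zeta)^2=0$, and multiplying out gives
$$I+\lambda\hat C=R_0^{-1}+\mathcal B\zeta(I-W\zeta)^{-1}\mathcal A .$$
Put $K=\mathcal AR_0\mathcal B-W$. Since $\det(I-W\zeta)=1$, Sylvester's determinant identity gives
$$\mathcal D:=\det(I+K\zeta)=\det(I+\lambda\hat C)\det R_0 .$$
When $\mathcal D\ne0$, the Woodbury identity gives $R=R_0+N/\mathcal D$, where
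$$N=-R_0\mathcal B\zeta\operatorname{adj}(I+K\zeta)\,\mathcal AR_0 .$$

The matrices $R_0$, $R_0A$, $A^\top R_0$ and $A^\top R_0A$ are blocks of $J^\top R_0J$, so each has norm at most $L$. Also,
$$\|VR_0V\|_F^2=\operatorname{tr}(V^2R_0V^2R_0^\top)\le L^2 .$$
Bounding the four blocks of $\mathcal AR_0\mathcal B$ separately, we get
$$\|K\|_F\le L+L(1+\sqrt\chi)^2\le3L(1+\chi).$$
Thus $\sqrt\eta\|K\|_F\le1/4$, and Lemma A.1 gives the first bound in (5).

For the second, put $a=\mathcal AR_0x$ and $b=\mathcal B^\top R_0^\top y$, which we may assume nonzero. By the matrix determinant lemma, for every $t\ne0$,
$$y^\top Nx=-t^{-1}\big[\det\{I+(K+tab^\top)\zeta\}-\det(I+K\zeta)\big].$$
Choose $t$ so that $\sqrt\eta\,t\|a\|\|b\|=1/4$. By Lemma A.1, the bracket has $L^2$ norm at most $3^{-1/2}+15^{-1/2}<1$. This proves (5) with
$$q(x)^2=\|\mathcal AR_0x\|^2+\|\mathcal B^\top R_0^\top x\|^2 .$$
The same block bounds show that $\|\mathcal AR_0J\|^2$, $\|J^\top R_0\mathcal B\|^2$, $\|\mathcal AR_0V\|_F^2$ and $\|VR_0\mathcal B\|_F^2$ are each at most $L^2(1+\chi)$. This gives (6). ∎

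### A.2. The oracle statistic and the scale estimator

**Lemma A.3 (Oracle limit and scale).** *Under Assumptions 4.1 and 4.2, $Z_n:=U_0/(\sqrt2\tau)\Rightarrow N(0,1)$. Also $\hat\tau/\tau\to1$ in probability, whatever $\mu$, $B$ and the factors are.*

*Proof.* Condition on the groups. With probability tending to one, $m\ge\ell\ge\pi n/3$.

Let $h(x,y)=x^\top y/\tau$, viewed as a kernel under the law of $(\varepsilon_1,\varepsilon_2)$. Then $\mathbb Eh^2=1$, and its integral operator $\mathcal T_h$ has norm $\kappa$. Put $b=(\pi n)^{1/8}$. Let $g$ be the doubly centered version of $h\mathbf 1\{|h|\le b\}$, so that $|g|\le4b$. Double centering is an orthogonal projection that fixes $h$. Hence uniform integrability gives
$$\mathbb E(h-g)^2\le\mathbb Eh^2\mathbf 1\{|h|>b\}\to0 .$$
It follows that $\mathbb Eg^2\to1$, that $\|\mathcal T_g\|\le\kappa+o(1)$, and that $\operatorname{tr}\mathcal T_g^4\le\|\mathcal T_g\|^2\,\mathbb Eg^2\to0$.

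Theorem 1 of Hall (1984) states that, for a symmetric degenerate kernel, $\sum_{s<t}g(\varepsilon_s,\varepsilon_t)$ is asymptotically $N(0,m^2\mathbb Eg^2/2)$ provided that
$$(\operatorname{tr}\mathcal T_g^4+m^{-1}\mathbb Eg^4)/(\mathbb Eg^2)^2\to0.$$
This condition holds here. Since $h-g$ is degenerate, replacing $g$ by $h$ changes the normalized sum by $o(1)$ in $L^2$. This proves the first claim.

Let $M_h$ and $M_g$ be the $\ell\times\ell$ matrices of kernel values between the errors in the two halves of $S_3$. We have $\mathbb E\|M_h-M_g\|_F^2=o(\ell^2)$. The variable $\ell^{-2}\|M_g\|_F^2$ has mean $\mathbb Eg^2$ and variance $O(b^4/\ell)=o(1)$. Moreover,
$$\mathbb E\|M_g\|^4\le\mathbb E\operatorname{tr}(M_gM_g^\top)^2\le\ell^4\operatorname{tr}\mathcal T_g^4+2\ell^3(4b)^4=o(\ell^4).$$
Thus $\ell^{-2}\|M_h\|_F^2\to1$ and $\ell^{-1}\|M_h\|\to0$ in probability.

The observed matrix $(Y_s^\top Y_t)$ differs from $\tau M_h$ by a matrix of rank at most $k=2\bar r+2$. Weyl's inequalities give
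$$\|M_h\|_F^2-2k\|M_h\|^2\le\ell^2\hat\tau^2/\tau^2\le\|M_h\|_F^2 ,$$
which proves the second claim. ∎

### A.3. Uniformity in the loadings

**Lemma A.4 (Stability of the noise-free resolvent).** *Let $p\ge r$.*

*(i) If $H+H^\top\succeq I$, then $R_0$ exists and $\|J^\top R_0J\|\le2$.*

*(ii) Let $r$ be fixed and $H=\sum_{k=0}^{k_0}a_kH_k$, where $a=(a_k)$ has a fixed density and is independent of $(A,H_0,\dots,H_{k_0})$. Suppose that the $H_k$ converge jointly in distribution to symmetric matrices $H_k^*$. Suppose also that, almost surely, no $x\ne0$ has $x^\top H_k^*x=0$ for all $k$. Then $R_0$ exists with probability tending to one, and $\|J^\top R_0J\|=O_{\mathbb P}(1)$.*

*Proof.* Take a thin singular value decomposition $A=O_1\operatorname{diag}(b_j)O_2^\top$. Put $\Lambda=\operatorname{diag}\{b_j(1+b_j^2)^{-1/2}\}$. Since $JJ^\top=I+AA^\top$, the matrix
$$(JJ^\top)^{-1/2}(I+AHA^\top)(JJ^\top)^{-1/2}$$
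is the identity on the orthogonal complement of the range of $O_1$. On that range it is represented by
$$M=I-\Lambda^2+\Lambda O_2^\top HO_2\Lambda .$$
Therefore $\|J^\top R_0J\|\le\max(1,\|M^{-1}\|)$. In case (i), $x^\top Mx\ge\|x\|^2/2$ for all $x$, which gives the claim.

In case (ii), the pair $(\Lambda,O_2)$ lies in a compact set. Every subsequence therefore has a further subsequence along which $(\Lambda,O_2,H_0,\dots,H_{k_0})$ converges in distribution, with a limit independent of $a$. It suffices to show that the limit of $M$ is almost surely invertible. Fix the limiting values and absorb $O_2$ into the $H_k^*$. Since $a$ has a density, we need only show that the polynomial $a\mapsto\det M(a)$ is not identically zero.

Let $\mathcal I=\{j:\Lambda_{jj}=1\}$. As $t\to0$,
$$t^{-|\mathcal I|}\det M(ta)\to\det\Big(\sum_ka_kH_k^*\Big)_{\mathcal I\mathcal I}\ \prod_{j\notin\mathcal I}(1-\Lambda_{jj}^2).$$
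So it is enough to find a nonsingular matrix in the span of the symmetric matrices $(H_k^*)_{\mathcal I\mathcal I}$. Let $S$ have maximal rank in this span, and suppose that $Sx=0$ for a unit vector $x$. By hypothesis, some $S'$ in the span has $x^\top S'x\ne0$. The compression of $S+tS'$ to $\operatorname{range}(S)\oplus\mathbb Rx$ has determinant
$$t\,x^\top S'x\,\det\big(S|_{\operatorname{range}(S)}\big)+O(t^2).$$
This is nonzero for small $t\ne0$, contradicting maximality. Hence $S$ is nonsingular. ∎

### A.4. Proof of Theorem 4.3

We may assume that $12L\sqrt\eta(1+\chi)\le1$, since otherwise the claim is trivial for large $C_L$. All sums and averages below run over $S_0$.

Write $\theta_t=\mu+Bf_t=Jy_t$, where $y_t=(\mu^\top,\lambda^{-1/2}f_t^\top)^\top$. Put
$$\Theta=m\|\bar y\|^2+m^{-1}\sum_t\|y_t\|^2 .$$
Then
$$\Theta\le\tau(3\Delta_n+\chi/\eta),\qquad m^{-2}\sum_s\|m\bar y-y_s\|^2\le2\Theta .$$
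For any matrix $M$ we have $m^{-1}\sum_{s\ne t}Y_s^\top MY_t=I_1(M)+I_2(M)+I_3(M)$, where
$$I_1(M)=m\bar\theta^\top M\bar\theta-\frac1m\sum_t\theta_t^\top M\theta_t,\qquad I_2(M)=\frac1m\sum_s\varepsilon_s^\top(M+M^\top)(m\bar\theta-\theta_s),$$
$$I_3(M)=\frac1m\sum_{s<t}\varepsilon_s^\top(M+M^\top)\varepsilon_t .$$
If $M$ is independent of the errors in $S_0$, the summands of $I_2$ are orthogonal in $L^2$, and so are those of $I_3$.

First take $M=R_0$. Condition (3) gives $R_0\mu=R_0^\top\mu=\mu$. Together with $\|B^\top R_0B\|\le L/\lambda$, this yields
$$\big|I_1(R_0)-(m-1)\|\mu\|^2\big|\le L\tau\chi/\eta .$$
Since $\|(R_0+R_0^\top)J\|\le2L$, we have $\mathbb EI_2(R_0)^2\le8L^2\kappa\tau\Theta$. Since $R_0-I$ has rank at most $r$,
$$\mathbb E\{I_3(R_0)-U_0\}^2\le2\|\Sigma^{1/2}(R_0-I)\Sigma^{1/2}\|_F^2\le2r(L+1)^2\kappa^2\tau^2 .$$
Using $\sqrt{\kappa\chi/\eta}\le\kappa+\chi/\eta$, all three errors have $L^2$ norm at most $C_L\tau\mathcal E$.

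Next take $M=N$. Apply (5) to each summand, conditionally on the errors in $S_0$, and then apply (6). Use the triangle inequality for $I_1$ and orthogonality for $I_2$ and $I_3$. The three $L^2$ norms are bounded by $C_L\sqrt\eta(1+\chi)$ times $\Theta$, $\sqrt{\tau\Theta}$ and $\tau$, respectively. Because $\sqrt\eta(1+\chi)\le1$, each is at most $C_L\tau\mathcal E$.

Finally, (5) gives $\mathbb P(\mathcal D<1/2)\le40L^2\eta(1+\chi)^2$. On the complementary event, $R=R_0+N/\mathcal D$ with $0<1/\mathcal D\le2$. Chebyshev's inequality completes the proof. ∎

We shall use the theorem in the following form. Replacing $(B,f_t)$ by $(BD^{-1},Df_t)$, for an invertible $D$, changes neither the data nor (3). We may therefore normalize the factors as we please.

**Lemma A.5 (Asymptotic form).** *Let Assumptions 4.1 and 4.2 hold, and take any sequence $(\mu,B)$ satisfying (3). Suppose that, for some normalization of the factors, $\|J^\top R_0J\|=O_{\mathbb P}(1)$ and $\chi=O_{\mathbb P}(\chi_n)$, where $\chi_n=O(1/\pi)$ is nonrandom. Then*
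$$T=Z_n+\Delta_n\{1+o_{\mathbb P}(1)\}+O_{\mathbb P}(\chi_n/\pi^3)+o_{\mathbb P}(1).\tag{7}$$
*If these conditions hold with $\chi_n=o(\pi^3)$ for every such sequence, the test $T>z$ is oracle efficient.*

*Proof.* Averaging over the groups gives $\mathbb E\|w\|_F^2\le\mathbb E\|\Omega\|_F^2/n=O(1)$. Apply Theorem 4.3 conditionally on the groups, the window, the factors and the errors in $S_3$. By Lemma A.3, $\eta=\pi^3\{1+o_{\mathbb P}(1)\}$, so $\sqrt\eta(1+\chi)=O_{\mathbb P}(\sqrt\pi)$. Hence
$$\mathcal E=O_{\mathbb P}(\chi_n/\pi^3)+o_{\mathbb P}(1+\Delta_n).$$
Since $m/n\to1$ and $\hat\tau/\tau\to1$ in probability, (7) follows. For the last claim, pass to subsequences along which $\Delta_n$ converges in $[0,\infty]$. The convergence then holds for every sequence $(\mu,B)$, and is therefore uniform. ∎

### A.5. Proof of Theorem 4.1

**Part (i).** We first show that
$$\|\Gamma_j\|\le4\vartheta_j.\tag{8}$$
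By stationarity, a sum of $2n$ consecutive values of the $j$th factor has variance at most $4n\vartheta_j$. Since the autocorrelations are nonnegative, this variance is at least $n\sum_{|h|<n}\rho_j(|h|)$. The last sum bounds every row sum of $\Gamma_j$, which proves (8).

Write $\varrho=\mathcal P_n(\omega)$, so that $\|\Gamma_j\|\le4\varrho\beta_j$. Divide the $j$th factor by $\sqrt{\pi\beta_j}$. Given the groups, the variance formula for Gaussian quadratic forms yields
$$\operatorname{Var}(H_{jk})\le\frac{2\|w\|_F^2\|\Gamma_j\|\|\Gamma_k\|}{\pi^2\beta_j\beta_k}=O_{\mathbb P}(\varrho^2/\pi^2).$$
The conditional mean of $H_{jk}$ is zero for $j\ne k$. For $j=k$ it equals
$$\frac{\langle\Omega_{12},\Pi_1(\Gamma_j)_{12}\Pi_2\rangle}{\pi^2\sqrt n\,\beta_j}=\frac{\langle\Omega_{12},(\Gamma_j)_{12}\rangle}{\pi^2\sqrt n\,\beta_j}+O_{\mathbb P}(\varrho/\pi).$$
Here we used that centering changes $(\Gamma_j)_{12}$ by a matrix of rank at most two and norm at most $2\|\Gamma_j\|$, and that $\|\Omega_{12}\|_F=O_{\mathbb P}(\pi\sqrt n)$.

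Over the random groups, $\langle\Omega_{12},(\Gamma_j)_{12}\rangle$ has mean $\pi^2\sqrt n\,\beta_j$. Two of its summands are correlated only if they share a time index. Its variance is therefore at most
$$4\sum_s\Big\{\sum_t|\Omega_{st}|(\Gamma_j)_{st}\Big\}^2\le4\|\Omega\|_F^2\|\Gamma_j\|^2=O(n\varrho^2\beta_j^2).$$
Consequently $H=I_r+O_{\mathbb P}(\varrho/\pi^2)=I_r+o_{\mathbb P}(1)$. By Lemma A.4(i), $\|J^\top R_0J\|\le2$ with probability tending to one.

Given the groups, each of the four terms of $\chi$ has expectation at most $(1+\|w\|_F^2)\sum_j\|\Gamma_j\|/(\pi\beta_j)$. Thus $\chi=O_{\mathbb P}(\varrho/\pi)$, where $\varrho/\pi=o(\pi^3)$. Lemma A.5 gives oracle efficiency.

For the displayed window, $\|\Omega\|_F\le r\sqrt n$. Nonnegativity gives $\beta_j\ge(\|\Gamma_j\|_F^2-n)/\|\Gamma_j\|_F$. Since $\|\Gamma_j\|_F^2-n\ge2(n-1)c_0^2$, this is at least a constant multiple of $\|\Gamma_j\|_F$. Hence $\mathcal P_n(\omega)=O(\mathcal P_n)=o(\pi^4)$.

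**Part (ii).** Suppose that the conclusion fails for some $\Delta>0$. Pass to a subsequence along which one factor, with correlation matrix $\Gamma$, has $\vartheta/\|\Gamma\|_F\to\gamma>0$. Let $\mathbb E_0$ refer to $\mu=0$, $B=0$. Let $Z$ be standard normal, and put
$$Q_n=\frac{n\|\bar Y\|^2-p}{\sqrt{2p}},\qquad \phi_n^*=\mathbf 1\{Q_n>z\}.$$
If $b,b'$ are independent and uniform on a centered sphere in $\mathbb R^p$, comparison with Gaussian moments gives
$$\mathbb E\exp(t\,b^\top b')\le\exp\{t^2\|b\|^4/(2p)\}.\tag{9}$$

*Step 1: $\phi_n$ agrees asymptotically with $\phi_n^*$.* Let $\mathcal L$ be the likelihood ratio of the mixture in which $B=0$ and $\mu$ is uniform on the sphere $\{\Delta_n=\Delta\}$. By (9), $\mathbb E_0\mathcal L^2\le e^{\Delta^2}$. The statistic $Q_n$ tends to $N(0,1)$ under $\mathbb E_0$ and to $N(\Delta,1)$ under the mixture.

Put $\psi(x)=\exp(\Delta x-\Delta^2/2)$ and $\psi_M=\min(\psi,M)$. Expanding the square gives
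$$\limsup_n\mathbb E_0\{\mathcal L-\psi_M(Q_n)\}^2\le e^{\Delta^2}-2\mathbb E\psi_M(Z+\Delta)+\mathbb E\psi_M(Z)^2=\mathbb E\{\psi(Z)-\psi_M(Z)\}^2 .$$
The right side tends to zero as $M\to\infty$. The assumed level and power of $\phi_n$ imply
$$\limsup_n\mathbb E_0(\phi_n^*-\phi_n)\{\mathcal L-\psi(z)\}\le0 .$$
For $M>\psi(z)$, the product $(\phi_n^*-\phi_n)\{\psi_M(Q_n)-\psi(z)\}$ is nonnegative and nondecreasing in $M$. The last two displays therefore show that its expectation tends to zero for each such $M$. Since $Q_n$ has a continuous limit law,
$$\mathbb E_0|\phi_n-\phi_n^*|\to0.\tag{10}$$

*Step 2: a hidden factor.* Fix a small $c>0$. Let $\mathbb E_c$ refer to the following mixture of null distributions. Only the chosen factor has a nonzero loading vector $b$, and $b$ is uniform on the sphere $\|b\|^2=c\sqrt p/\|\Gamma\|_F$. Write $f\sim N(0,\Gamma)$ for the factor path, and let
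$$\mathcal G=\{f^\top\Gamma f\le\|\Gamma\|_F^2/(2c^2)\}.$$
By Markov's inequality, $\mathbb P(\mathcal G^c)\le2c^2$. With $\mathbf Y$ the $p\times n$ data matrix, put
$$\mathcal L_c=\mathbb E_{b,f}\big[\mathbf 1_{\mathcal G}\exp(b^\top\mathbf Yf-\|b\|^2\|f\|^2/2)\big].$$
Let $(b',f')$ be an independent copy of $(b,f)$. Given $f$, we have $f^\top f'\sim N(0,f^\top\Gamma f)$. Hence (9) gives
$$\mathbb E_0\mathcal L_c^2\le\mathbb E\,\mathbf 1_{\mathcal G}\,e^{(b^\top b')(f^\top f')}\le\mathbb E\,\mathbf 1_{\mathcal G}\exp\Big\{\frac{c^2(f^\top f')^2}{2\|\Gamma\|_F^2}\Big\}=\mathbb E\,\mathbf 1_{\mathcal G}\Big(1-\frac{c^2f^\top\Gamma f}{\|\Gamma\|_F^2}\Big)^{-1/2}\le\sqrt2 .$$
By (10) and the Cauchy–Schwarz inequality, $\limsup_n\mathbb E_c|\phi_n-\phi_n^*|\le2c^2$.

Given $(b,f)$, we have $\sqrt n\bar Y\sim N(\sqrt n\bar f\,b,I_p)$. The shift $n\bar f^2\|b\|^2/\sqrt{2p}$ converges in distribution to $c\gamma Z^2/\sqrt2$. Therefore
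$$\liminf_n\mathbb E_c\phi_n\ge\mathbb E\,\Phi(c\gamma Z^2/\sqrt2-z)-2c^2=\alpha+\frac{c\gamma\,\Phi'(z)}{\sqrt2}+O(c^2).$$
This exceeds $\alpha$ for small $c$, contradicting the level condition. ∎

### A.6. Proof of Corollary 4.1

In case (i), $\vartheta_j\asymp n^{2d_j}$. The norm $\|\Gamma_j\|_F$ has order $\sqrt n$, $\sqrt{n\log n}$ or $n^{2d_j}$ according as $d_j$ is below, equal to or above $1/4$. Theorem 4.1 gives the equivalence.

The stated window has $\|\Omega\|_F^2=O(n)$. For $d_j\le1/4$,
$$\beta_j\gtrsim\sqrt{\frac n{\log n}}\sum_{h\le n/2}h^{2d_j-3/2}\gtrsim n^{2d_j}\sqrt{\log n}.$$
Thus $\mathcal P_n(\omega)=O\{(\log n)^{-1/2}\}=o(\pi^4)$.

In case (ii), put $M=\min\{n,(1-\rho_n)^{-1}\}$. Then $\vartheta_j\asymp M$ and $\|\Gamma_j\|_F^2\asymp nM$, so $\mathcal P_n\asymp\sqrt{M/n}$. ∎

### A.7. Proof of Theorem 4.2

Put
$$\tilde f_t=\begin{pmatrix}n^{-1/4}u_t\\ \sqrt n\,D_n^{-1}v_t\end{pmatrix},$$
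and normalize the factors to be $\pi^{-1/2}\tilde f_t$. By Assumption 4.4, $\sum_t\|\tilde f_t\|^2=O_{\mathbb P}(\sqrt n)$, and the $v$ block contributes $o_{\mathbb P}(\sqrt n)$ to this sum. In accordance with (4), write $w=\sum_{k=0}^{k_0}a_kw_k$ and $H_k=F_1^\top w_kF_2$.

*Step 1: partial sums.* For $j=1,2,3$ define
$$X(k)=\frac1{\sqrt n}\sum_{t\le k}\tilde f_t,\qquad X_j(k)=\frac1{\pi\sqrt n}\sum_{t\le k,\ t\in S_j}\tilde f_t,\qquad \|X\|_n^2=\frac1n\sum_{k\le n}\|X(k)\|^2+\|X(n)\|^2 .$$
Given the factors, $\mathbb E\|X_j(k)-X(k)\|^2\le(\pi n)^{-1}\sum_t\|\tilde f_t\|^2$ for every $k$. Hence
$$\|X_j-X\|_n^2=O_{\mathbb P}(\pi^{-1}n^{-1/2}).\tag{11}$$
The $u$ block of $X$ has squared norm $O_{\mathbb P}(\delta_n)$, and its $v$ block converges weakly to $\mathbb X$. In particular, $\|X\|_n=O_{\mathbb P}(1)$.

The partial sums after centering within $S_j$ are
$$\bar X_j(k)=X_j(k)-\frac{|S_j\cap[1,k]|}{|S_j|}\,X_j(n).$$
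The ratio in this display is $k/n+o_{\mathbb P}(1)$, uniformly in $k$.

*Step 2: the long window.* Let $(x_s)$ and $(y_t)$ be sequences that sum to zero. The formula $|s-t|=\sum_k(\mathbf 1\{s\le k\}-\mathbf 1\{t\le k\})^2$ gives
$$-\sum_{s,t}|s-t|\,x_sy_t^\top=2\sum_k\Big(\sum_{s\le k}x_s\Big)\Big(\sum_{t\le k}y_t\Big)^{\!\top},\qquad \Big\|\sum_t|s-t|\,y_t\Big\|\le\sum_k\Big\|\sum_{t\le k}y_t\Big\| .$$
The first identity is that of Kiefer and Vogelsang (2002). Together with Step 1, it yields
$$H_0=\frac2n\sum_k\bar X_1(k)\bar X_2(k)^\top\ \Rightarrow\ \operatorname{diag}\Big(0,\ 2\int_0^1\bar{\mathbb X}\bar{\mathbb X}^\top dx\Big).$$
The second gives
$$\|w_0F_2\|_F^2\le\frac{|S_1|}{\pi n}\|\bar X_2\|_n^2=O_{\mathbb P}(\|X\|_n^2+\pi^{-1}n^{-1/2}).$$
The same order holds for $\|w_0^\top F_1\|_F^2$.

*Step 3: the short lags.* Let $1\le k\le k_0$. The means of $\tilde f_t$ over $S_1$ and $S_2$ are $O_{\mathbb P}(n^{-1/2})$, and $\sum_t\|\tilde f_t\|=O_{\mathbb P}(n^{3/4})$. Removing the centering therefore gives
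$$H_k=\frac1{\pi^2\sqrt n}\sum_{|s-t|=k}\mathbf 1\{s\in S_1,\ t\in S_2\}\,\tilde f_s\tilde f_t^\top+O_{\mathbb P}(\pi^{-2}n^{-1/4}).$$
Condition on the factors. By the Cauchy–Schwarz inequality, every block of this sum that involves $v$ has expected norm $o_{\mathbb P}(1)$.

The $uu$ block has a conditional mean tending to $G_k+G_k^\top$. Each of its summands is correlated with boundedly many others. Its entries therefore have conditional variance at most
$$C\pi^{-4}n^{-2}\max_t\|u_t\|^2\sum_t\|u_t\|^2=o_{\mathbb P}(1),$$
because $\max_t\|u_t\|^2=O_{\mathbb P}(n^{2/(2+\nu)})$ and $\pi\ge1/\log n$. Thus $H_k\to\operatorname{diag}(G_k+G_k^\top,0)$ in probability.

Also $\|w_k\|\le2/(\pi\sqrt n)$, and $\|F_j\|_F^2=O_{\mathbb P}(\sqrt n)$ for $j=1,2$. Hence
$$\|w_kF_2\|_F^2+\|w_k^\top F_1\|_F^2=O_{\mathbb P}(\pi^{-2}n^{-1/2}).$$

*Step 4: conclusion.* Suppose that the quadratic forms of all the limits of $H_0,\dots,H_{k_0}$ vanish at a vector $x$. Its $v$ block is zero by Assumption 4.4(b), and its $u$ block is zero by Assumption 4.4(a). Neither $A$ nor the $H_k$ depend on $a$. Lemma A.4(ii) therefore gives $\|J^\top R_0J\|=O_{\mathbb P}(1)$.

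For the main group,
$$n^{-1/2}\sum_{t\in S_0}\tilde f_t=X(n)-\pi\sum_{j=1}^3X_j(n),\qquad \frac1{\pi m}\sum_{t\in S_0}\|\tilde f_t\|^2=O_{\mathbb P}(\pi^{-1}n^{-1/2}).$$
Combining these with (11) and Steps 2 and 3, we obtain
$$\chi=O_{\mathbb P}\big(\pi^{-1}\|X\|_n^2+\pi^{-2}n^{-1/2}\big).$$

In case (i), Lemma A.5 applies with $\chi_n=\delta_n/\pi+\pi^{-2}n^{-1/2}=o(\pi^3)$ and gives oracle efficiency. In case (ii), it applies with $\chi_n=1/\pi$ and gives
$$T=\Delta_n\{1+o_{\mathbb P}(1)\}+O_{\mathbb P}(\pi^{-4})$$
along every sequence $(\mu,B)$ satisfying (3). Both assertions of (ii) follow. ∎
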